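# A short analysis of rebalancing for mine production planning with stockpiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bley, Boland, Froyland and Zuckerberg schedule an open pit mine with one stockpile by relaxing the nonlinear mixing constraints and repairing the relaxed solutions. Their main result is that the repair restores these constraints, keeps all others, and changes the net present value by an amount linearly bounded in the violation. We give a simpler proof. Feasibility follows because a mixed flow depends linearly on its deposits. The change in value is computed exactly by one telescoping sum, so no error has to be propagated through time.

For nonnegative data, and provided the stockpile never holds metal without ore, this yields the original bound and a sharper one. The proviso is implicit in the original argument and cannot be dropped. In the aggregate tracking model it holds whenever every aggregate containing metal also contains ore. Under that condition on the data we also recover the equivalence of the natural and aggregate tracking formulations, and finite termination of midpoint branching at any positive tolerance.

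## 1 Introduction

A stockpile lets an open pit mine postpone the processing of ore until the plant has room for it. Material on the pile is mixed, so the fractions of its ore and of its metal that are reclaimed in a period must be equal. This requirement makes the maximisation of *net present value* (NPV) a nonconvex mixed-integer problem, known as OPMPSP+S.

Bley, Boland, Froyland and Zuckerberg [2] treat the problem by branching on the reclaimed fractions and repairing relaxed solutions with a heuristic called REBALANCE. Bley, Gleixner, Koch and Vigerske [3] compare a specialised algorithm for the problem with general-purpose solvers, and Moreno *et al.* [7] study linear stockpile models. For the related multiperiod blending problem, Lotero *et al.* [6] strengthen relaxations by tracking material by source, while Beach *et al.* [1] discretise the concentrations.

The guarantee of near-optimality in [2] rests on Theorems 11 and 13 of that paper, which together we regard as its main theorem. They state that REBALANCE produces a feasible solution, and that the change in NPV is bounded linearly in the violation of the mixing constraints. The proof in [2] is the only one we know. It checks feasibility one constraint family at a time. It then follows each aggregate through the old and the new schedule, using an estimate, stated without derivation, for the discrepancy accumulated in the stockpile. The equivalence of the two formulations needs a further verification, and the error bound for the natural formulation is left to an analogous argument.

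Our contribution is to remove the comparison of the two schedules over time. We assign a price to metal left on the pile. The stockpile revenue of a *single* schedule then equals the price of its deposits plus a term linear in its mixing violations. REBALANCE preserves the first term and sets the second to zero, which gives the change in NPV exactly. The argument treats both formulations at once, and their equivalence becomes a corollary of feasibility.

The models, the heuristic, the branching scheme and the observation that total out-fractions are averages of individual ones are all from [2]. The telescoping device is standard in dynamic programming, where it proves the performance difference lemma (Howard [4], Kakade and Langford [5]). Only its use for this problem is ours. No outside result is needed in the proofs.

Section 2 states the models, and Section 3 proves the main theorem. Section 4 draws the consequences for the solution approach. Section 5 gives two examples concerning the hypothesis and the constants.

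## 2 Problem description and MINLP formulations

The mine consists of aggregates $i\in[N]=\{1,\dots,N\}$ with rock, ore and metal tonnages $R_i,O_i,A_i$ and predecessor sets $\mathcal P(i)$. Each period $t\in[T]$, where $T\ge2$, has a mining capacity $M_t$, a processing capacity $P_t$ and a discount factor $\delta_t$. The metal price is $c$, and the unit costs of processing and mining are $p$ and $m$. Tonnages, capacities, discount factors and $c$ are nonnegative. The $\delta_t$ need not be monotone. We write $A:=\sum_iA_i$.

The variable $x_{i,t}\in\{0,1\}$ indicates that aggregate $i$ is fully mined by the end of period $t$. The variables $y_{i,t},z^{\rm p}_{i,t},z^{\rm s}_{i,t}\in[0,1]$ are the fractions of it that are mined, processed directly and stockpiled in period $t$. For all applicable indices we require

$$x_{i,t-1}\le x_{i,t},\qquad x_{i,t}\le\sum_{\tau\le t}y_{i,\tau},\qquad \sum_{\tau\le t}y_{i,\tau}\le x_{j,t}\quad(j\in\mathcal P(i)),\tag{1}$$

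$$\sum_t y_{i,t}\le1,\qquad z^{\rm p}_{i,t}+z^{\rm s}_{i,t}\le y_{i,t},\tag{2}$$

$$\sum_iR_iy_{i,t}\le M_t,\qquad \sum_iO_iz^{\rm p}_{i,t}+o^{\rm p}_t\le P_t.\tag{3}$$

With $o^{\rm p}_t$ and $a^{\rm p}_t$ denoting the ore and metal reclaimed from the stockpile, the objective is

$$NPV=\sum_{t=1}^T\delta_t\Big[c\Big(a^{\rm p}_t+\sum_iA_iz^{\rm p}_{i,t}\Big)-p\Big(o^{\rm p}_t+\sum_iO_iz^{\rm p}_{i,t}\Big)-m\sum_iR_iy_{i,t}\Big].$$

All conservation constraints for the stockpile have the same form. A *flow with deposits* $b\in\mathbb R^T_{\ge0}$ is a pair $q=(q^{\rm p},q^{\rm s})$ of vectors in $\mathbb R^T_{\ge0}$, the amounts reclaimed and retained, such that

$$q^{\rm p}_1=q^{\rm s}_1=q^{\rm s}_T=0,\qquad q^{\rm p}_t+q^{\rm s}_t=q^{\rm s}_{t-1}+b_{t-1}\quad(2\le t\le T).\tag{4}$$

Its *content* in period $t$ is $\bar q_t:=q^{\rm p}_t+q^{\rm s}_t$. If this is positive, its *out-fraction* is $q^{\rm p}_t/\bar q_t$. For $f\in[0,1]^T$, the flow is *$f$-mixed* if $q^{\rm p}_t=f_t\bar q_t$ for all $t$.

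The *natural formulation* (NF) maximises $NPV$ subject to (1)–(3) and

$$o\text{ and }a\text{ are flows with deposits }\sum_iO_iz^{\rm s}_i\text{ and }\sum_iA_iz^{\rm s}_i,\tag{5}$$

$$a^{\rm p}_t\,\bar o_t=o^{\rm p}_t\,\bar a_t\qquad(t\in[T]).\tag{6}$$

The *aggregate tracking formulation* (AT) has further variables $w_1,\dots,w_N$ and $f\in[0,1]^T$, and replaces (6) by

$$\text{each }w_i\text{ is a flow with deposits }z^{\rm s}_i,\qquad o=\sum_iO_iw_i,\qquad a=\sum_iA_iw_i,\tag{7}$$

$$\text{each }w_i\text{ is }f\text{-mixed}.\tag{8}$$

The content of a flow is at most the sum of its deposits, so (2) gives

$$\bar w_{i,t}\le1,\qquad\bar a_t\le A.\tag{9}$$

In particular, the upper bounds of 1 that [2] places on the entries of $w_i$ hold automatically.

We write $S_{\rm NF}$ and $S_{\rm AT}$ for the feasible sets. Relaxing $x$ to $[0,1]^{N\times T}$ and dropping (6) or (8), respectively, gives the sets $S_{\text{NF-LP}}$ and $S_{\text{AT-LP}}$. Appendix A matches this notation with that of [2].

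## 3 Primal heuristic

### 3.1 Feasibility

Let $v$ be a point of $S_{\text{NF-LP}}$ or $S_{\text{AT-LP}}$. Define

$$f_t:=o^{\rm p}_t/\bar o_t\ \text{ if }\bar o_t>0,\qquad f_t:=1\ \text{ otherwise}.$$

Then $o$ is $f$-mixed, and $f_T=1$ because $o^{\rm s}_T=0$. For deposits $b$, define $q=\Phi(b)$ by $q^{\rm p}_1=q^{\rm s}_1=0$ and

$$q^{\rm p}_t=f_t(q^{\rm s}_{t-1}+b_{t-1}),\qquad q^{\rm s}_t=(1-f_t)(q^{\rm s}_{t-1}+b_{t-1})\qquad(2\le t\le T).$$

This recursion gives nonnegative values with $q^{\rm s}_T=0$, and every $f$-mixed flow with deposits $b$ must obey it. Thus **$\Phi(b)$ is the unique $f$-mixed flow with deposits $b$, and it is linear in $b$.**

The algorithm REBALANCE of [2] returns the point $\tilde v$ with this vector $f$, with

$$\tilde w_i:=\Phi(z^{\rm s}_i),\qquad\tilde a:=\Phi\Big(\sum_iA_iz^{\rm s}_i\Big),$$

and with $x,y,z^{\rm p},z^{\rm s},o$ taken from $v$. (In [2] the value $f_1$ is not reset. This is immaterial, since all flows are empty in period 1.)

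**Theorem 1** ([2, Theorem 11 and Corollary 12]). *The point $\tilde v$ satisfies* (1)–(3) *and* (5)–(8). *If $x$ is integral, then $\tilde v\in S_{\rm AT}$.*

*Proof.* The variables in (1)–(3) are unchanged. By uniqueness, $o=\Phi(\sum_iO_iz^{\rm s}_i)$. So $o$, $\tilde a$ and all $\tilde w_i$ are $f$-mixed flows with the required deposits, which gives (5), (6) and (8). The two equations in (7) express the linearity of $\Phi$. □

### 3.2 Objective value

Under the out-fractions $f$, a unit of metal in the pile at the start of period $t$ is partly sold and partly retained. This suggests the prices

$$V_T:=\delta_T,\qquad V_{t-1}:=f_t\delta_t+(1-f_t)V_t\qquad(2\le t\le T).$$

Each $V_t$ is a convex combination of $\delta_t,\dots,\delta_T$, so

$$|\delta_t-V_t|\ \le\ \omega_t:=\max_{\tau\ge t}|\delta_t-\delta_\tau|\ \le\ \sum_{\tau=t}^T\delta_\tau.\tag{10}$$

We measure the violation of the mixing constraints as in [2]. The *tracked flows* of $v$ are $w_1,\dots,w_N$ in (AT), and $o,a$ in (NF). Let $\Delta_t$ be the largest minus the smallest out-fraction among the tracked flows with positive content in period $t$, and let $\Delta_t:=0$ if there are none.

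**Theorem 2** (cf. [2, Theorem 13]). *For every $v$ in $S_{\text{NF-LP}}$ or $S_{\text{AT-LP}}$,*

$$NPV(v)-NPV(\tilde v)=c\sum_{t=2}^T(\delta_t-V_t)\,(a^{\rm p}_t-f_t\bar a_t).\tag{11}$$

*If $\bar o_t>0$ whenever $\bar a_t>0$, then*

$$|NPV(v)-NPV(\tilde v)|\ \le\ cA\sum_{t=2}^T\omega_t\Delta_t\ \le\ c\sum_{t=2}^T\sum_{i=1}^N\Big(\delta_tA_i\sum_{\tau=2}^t\Delta_\tau\Big).\tag{12}$$

*Proof.* Let $q$ be any flow with deposits $b$, and put $r_t:=q^{\rm p}_t-f_t\bar q_t$. Then $q^{\rm p}_t=f_t\bar q_t+r_t$ and $q^{\rm s}_t=(1-f_t)\bar q_t-r_t$. For $t\ge2$, the definition of $V_{t-1}$ and (4) give

$$\delta_tq^{\rm p}_t+V_tq^{\rm s}_t=V_{t-1}(q^{\rm s}_{t-1}+b_{t-1})+(\delta_t-V_t)r_t.$$

Sum over $t$. The terms in $q^{\rm s}$ cancel, as $q^{\rm s}_1=q^{\rm s}_T=0$, and we are left with

$$\sum_{t=2}^T\delta_tq^{\rm p}_t=\sum_{t=2}^TV_{t-1}b_{t-1}+\sum_{t=2}^T(\delta_t-V_t)r_t.$$

The flows $a$ and $\tilde a$ have the same deposits, and $\tilde a$ has $r=0$. No other variable in the objective is changed, so (11) follows.

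If $\bar a_t=0$, the $t$-th term of (11) vanishes. Otherwise $a^{\rm p}_t/\bar a_t$ and $f_t=o^{\rm p}_t/\bar o_t$ are both weighted averages of the tracked out-fractions: by (7) in (AT), and trivially in (NF). Hence $|a^{\rm p}_t-f_t\bar a_t|\le\bar a_t\Delta_t\le A\Delta_t$ by (9). Now (10) gives both inequalities of (12), the second after exchanging the order of summation. □

The right-hand side of (12) is exactly the bound of [2]. By (7), the hypothesis of (12) holds for *every* $v\in S_{\text{AT-LP}}$ as soon as metal occurs only in ore, that is,

$$A_i=0\quad\text{whenever }O_i=0.\tag{13}$$

The proof in [2] uses the hypothesis tacitly when it treats $f_t$ as an average of the aggregate out-fractions. Example 5 shows that the bound is false without it.

## 4 Consequences for the solution approach

### 4.1 Equivalence of the formulations

Applying Theorem 1 to a solution of (NF) shows that tracking the aggregates excludes no schedule.

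**Corollary 3** ([2, Theorems 1 and 2]). *Under* (13), *the projection of $S_{\rm AT}$ to the variables of* (NF) *is $S_{\rm NF}$.*

*Proof.* In a solution of (AT), the flows $o$ and $a$ are $f$-mixed by (7) and (8), so (6) holds.

Conversely, let $v\in S_{\rm NF}$. Since $\tilde v\in S_{\rm AT}$, it suffices to show $\tilde a=a$. Both flows vanish in period 1. If they agree in period $t-1$, they have the same content in period $t$. If $\bar o_t>0$, then (6) reads $a^{\rm p}_t=f_t\bar a_t$, so they split this content in the same way. If $\bar o_t=0$, the content is zero, by (13) and by (7) for $\tilde v$. In both cases they agree in period $t$. □

### 4.2 Branching

We consider the branching scheme of [2] with midpoint thresholds and a tolerance $\varepsilon>0$. A node fixes some of the variables $x_{i,t}$ and carries intervals $[\alpha_t,\beta_t]$, equal to $[0,1]$ at the root. Its linear program maximises $NPV$ over $S_{\text{AT-LP}}$ subject to the fixings and to

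$$\alpha_t\bar q_t\le q^{\rm p}_t\le\beta_t\bar q_t\qquad\text{for all }t\text{ and all tracked flows }q.$$

Infeasible nodes are discarded. At any other node, take an optimal solution $v$ and apply the first of the following rules that fits.

1. If some $x_{i,t}$ is fractional, branch on it.
2. If $NPV(v)-NPV(\tilde v)\le\varepsilon$, record $\tilde v$ and close the node.
3. Choose $t$ with $\Delta_t$ maximal. Split $[\alpha_t,\beta_t]$ at the mean of the smallest and largest tracked out-fractions in period $t$.

**Corollary 4.** *Assume* (13), *and let $C:=cA\sum_{t=2}^T\omega_t$. The search tree has depth at most $NT+2CT/\varepsilon$. The best recorded solution is fully feasible, and its value is within $\varepsilon$ of the optimum of OPMPSP+S.*

*Proof.* When rule 3 applies, (12) gives $C\Delta_t>\varepsilon$. All tracked out-fractions lie in $[\alpha_t,\beta_t]$, so each of the two new intervals is shorter than the old one by at least $\Delta_t/2>\varepsilon/(2C)$. The intervals initially have total length $T$. Hence a path from the root uses rule 3 at most $2CT/\varepsilon$ times, and it uses rule 1 at most $NT$ times.

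Recorded solutions are feasible by Theorem 1. Given any $v^*\in S_{\rm AT}$, descend to a leaf whose fixings agree with $x^*$ and whose intervals contain the values $f^*_t$. Then $v^*$ is feasible for the linear program at this leaf, so the leaf records a solution of value at least $NPV(v^*)-\varepsilon$. By Corollary 3, the optima of (AT) and (NF) coincide. □

The same proof applies to (NF) once the grade bounds $a\le g^{\max}o$ are added to its relaxation, as is done in [2]. Here $g^{\max}$ is the largest ratio $A_i/O_i$ with $O_i>0$. These bounds supply the hypothesis of (12). By Corollary 3, (7), (8) and (13), every solution of (NF) satisfies them and has $o$ and $a$ mixed for a common vector $f^*$.

## 5 Examples

In both examples $c=1$, there are no precedence constraints, capacities are ample, and all aggregates are mined and stockpiled completely in period 1.

**Example 5 (the hypothesis of (12) is needed).** Let $N=1$, $O_1=0$, $A_1=1$, $T=3$ and $\delta_2>\delta_3$. Let $v\in S_{\text{AT-LP}}$ reclaim the aggregate in period 3. There is only one tracked flow, so all $\Delta_t$ vanish. However, $\bar o_2=0$ gives $f_2=1$. Thus REBALANCE moves the metal to period 2 and changes the NPV by $\delta_2-\delta_3\ne0$.

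**Example 6 (the coefficients are best possible for nonincreasing discount factors).** In this case $\omega_t=\delta_t-\delta_T$. Fix $2\le t<T$ and $\Delta\in(0,1]$, and take two aggregates with $(O_1,A_1)=(1,1)$ and $(O_2,A_2)=(K,0)$, where $K>0$. Let $v\in S_{\text{AT-LP}}$ reclaim a fraction $\Delta$ of the first aggregate in period $t$, and everything else in period $T$. Then $\Delta_t=\Delta$, all other $\Delta_\tau$ vanish, $f_t=\Delta/(K+1)$ and $V_t=\delta_T$. By (11),

$$NPV(v)-NPV(\tilde v)=\frac K{K+1}\,\omega_t\Delta.$$

Since $A=1$ and $K$ is arbitrary, the coefficient $\omega_t$ in (12) cannot be replaced by a smaller number depending only on the discount factors.

## A List of notation

| Here | Meaning | In [2] |
|---|---|---|
| $o,\ a$ | ore and metal flows | $(o^{\rm p},o^{\rm s}),\ (a^{\rm p},a^{\rm s})$ |
| $w_i$ | flow of aggregate $i$ | $(z^{\rm s,p}_i,z^{\rm s,s}_i)$ |
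| (1)–(3) | mining and capacity constraints | (1)–(5), (9), (10) |
| (5) | conservation of ore and metal | (6)–(8) |
| (6) | mixing in (NF) | (11) |
| (7) | conservation and linking in (AT) | (12)–(17) |
| (8) | mixing in (AT) | (18) |
| $v\mapsto\tilde v$ | REBALANCE | Figure 2 |
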